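\documentclass[onecolumn,amsmath,amssymb,showkeys]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\mR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\const}{{\rm const}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimality of the Sign Coder for Controlled Synchronization of Lurie Systems\\ with Known Slave State and Generic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Master-slave synchronization is studied for a channel that carries only the sign of the sampled output error and may drop or invert bits. It is proved that this memoryless coder needs no higher transmission rate than the best coder with memory and access to the full state. The systems are controllable and observable Lurie systems with a piecewise smooth nonlinearity and no equilibrium at a break point. The master stays in a compact set, the controller knows the state of the slave, and the sampling instants are a generic, arbitrarily small periodic perturbation of a uniform grid. For worst-case channel faults, global synchronization with a prescribed exponential decay and a linear noise gain is achieved when the capacity exceeds the restoration entropy for that decay. For random faults and a Sinai--Ruelle--Bowen (SRB) measure of a smooth master, almost sure exponential synchronization is achieved when the capacity exceeds the Kolmogorov--Sinai entropy. No coder can lower either threshold. The first threshold is evaluated for the Chua system.
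\end{abstract}

\keywords{Synchronization, Communication constraints, Binary coder, Restoration entropy}

\maketitle

\section{Introduction}

The simplest way to couple two oscillators through a digital link is to compare their outputs and transmit which one is larger. Fradkov, Andrievsky and Evans \cite{FAE07} showed that such bits synchronize passifiable Lurie systems exponentially, provided that they are sent often enough. Their stated aim was to find the limits that the channel imposes on synchronization. They left open whether the binary coder is optimal for this problem (Remark~6 of \cite{FAE07}; see also \cite{FAE06}), and what happens when the channel is imperfect.

The limits for unrestricted coders are now well understood. For linear systems they are given by the Data Rate Theorem \cite{NFZE07}. For remote reconstruction of a nonlinear system they are given by the metric, topological or estimation entropy, depending on the goal \cite{SKH97,Savkin06,LM18,KY18}. If the error must stay proportional to its initial bound, as in \cite{FAE07}, the limit is the {\it restoration entropy} of Matveev and Pogromsky \cite{MP,Kawan18,KMP21}. The coders that attain these nonlinear limits read the whole state, contain a model of the system and quantize vectors. A faulty channel calls for an error-correcting code as well; for linear plants see \cite{SM06,SFN22}.

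A comparator does none of this. It sees one scalar, remembers nothing and adds no redundancy. Estimation from comparators and other prescribed sensors has been studied for linear systems \cite{RGR06,CGV24,Li26}. We know of no earlier result in which a comparator attains the entropy limit of a general multidimensional nonlinear system.

In this paper it is shown that the comparator attains two of these limits. Let $R$ be the sampling rate and $c$ the channel capacity per sample. Under worst-case faults the threshold for error decay $e^{-\alpha t}$ is $cR=h(\alpha)$, where $h(0)$ is the restoration entropy (Theorem~1). Under random faults the threshold for typical trajectories of an SRB measure $\mu$ is $cR=h_\mu$, the Kolmogorov--Sinai entropy (Theorem~2). Passifiability is replaced by controllability and observability, and the nonlinearity is piecewise smooth. There are two further differences from \cite{FAE07}. The controller is dynamic and knows the state of the slave. The sampling instants are shifted from the uniform grid by arbitrarily small amounts fixed in advance; without the shifts Theorem~1 is false.

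The controller steers the slave output to the median of a weighted set of hypotheses about the master. This step is Horstein's feedback scheme \cite{Horstein63}, also known from search with errors \cite{Berlekamp64,BZ74,SF11}. Signalling to the coder through the plant appears in \cite{SM06}. The difficulty for a multidimensional system is that the direction of the cut cannot be chosen, and a cut passing close to the true output may discredit the correct hypothesis. We show that a bounded number of such close cuts locates the whole state, so that the lost weight can be restored. The argument borrows dimension counting from embedding theory \cite{Aeyels81,SYC91,Sontag02}, weight sharing from online learning \cite{HW98}, and the Johnson bound from list decoding.

Section~\ref{Sec:scheme} states the problem and Section~\ref{Sec:proc} describes the controller. The two theorems are proved in Section~\ref{Sec:main}, and Section~\ref{Sec:ex} treats the Chua system. Two lemmas are proved in the Appendices.

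\section{Description of the systems and the channel}\label{Sec:scheme}

The master and the slave are
\begin{align}
&\dot x=Ax+B\ph(y_1)+w(t),\quad y_1=Cx,\label{master}\\
&\dot z=Az+B\ph(y_2)+Bu,\quad y_2=Cz,\label{slave}
\end{align}
where $x,z\in\mR^n$, the outputs and the control $u$ are scalar, and $w$ is a disturbance. The synchronization error is $e=x-z$. We make two assumptions.
\begin{enumerate}
\item[A1.] The function $\ph$ is Lipschitz. Finitely many break points (possibly none) divide $\mR$ into intervals on each of which $\ph'$ is Lipschitz. No equilibrium of the undisturbed master has its output at a break point.
\item[A2.] The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
\end{enumerate}
By A2 we may use observer coordinates, in which the undisturbed master reads
\begin{align}
\dot x_i=x_{i+1}+\phi_i(x_1),\quad 1\le i\le n,\qquad x_{n+1}=0,\qquad Cx=x_1.\label{canon}
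\end{align}
Let $S^t$ be its flow, and let $L\ge1$ be a Lipschitz constant of its right-hand side. Let $X$ be a compact set with $S^tX\subset X$ for $t\ge0$. Only master trajectories that stay in $X$ are considered. For $w=0$ this just means $x(0)\in X$.

{\it Coder.} Put $T_s=1/R$. An {\it $N$-periodic schedule} consists of the instants
\begin{align*}
t_k=(k-\tau_k)T_s,\quad 0\le\tau_k<1/2,\quad \tau_{k+N}=\tau_k,\quad k=1,2,\dots
\end{align*}
We set $t_0=0$. ``Almost every schedule'' refers to Lebesgue measure on $(\tau_1,\dots,\tau_N)$, so it includes schedules arbitrarily close to the uniform one. The {\it sign coder} transmits
\begin{align}
s_k=\sign\big(\tilde y_k-y_2(t_k)\big),\qquad \tilde y_k=y_1(t_k)+v_k,\label{coder}
\end{align}
where $\sign(0)=1$ and $v_k$ is measurement noise. We assume $|w(t)|\le\Delta$ and $|v_k|\le\Delta$. An {\it arbitrary coder} may instead send at $t_k$ any bit determined by $x(0)$, $z(0)$ and the symbols received so far.

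{\it Channel.} Each bit is either dropped, which the receiver notices, or delivered without delay, possibly inverted. Fix $0\le q<1$ and $0\le p<1/2$. Two models are used.
\begin{itemize}
\item[--] In the {\it worst-case channel with burst parameter $b$}, any $l$ consecutive samples contain at most $ql+b$ drops and at most $(1-q)pl+b$ inversions.
\item[--] In the {\it random channel}, independently for each $k$, the bit is dropped with probability $q$ and inverted with probability $(1-q)p$.
\end{itemize}
With $\log=\log_2$, put
\begin{align*}
c=(1-q)\big(1+p\log p+(1-p)\log(1-p)\big).
\end{align*}
The ideal channel of \cite{FAE07} has $p=q=b=0$ and $c=1$.

{\it Controller.} The controller knows the model, the schedule, $z(0)$ and the received symbols. It can therefore compute $z(t)$. By A2, a local measurement of $y_2$ would also determine $z(t)$. The controller has no measurement of the master.

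{\it Entropy.} Let $\mathcal B(a,r)$ be a closed ball. For $Y\subset X$ let $\cN(Y,r)$ be the least number of balls of radius $r$, centered in $X$, that cover $Y$. Dividing $r$ by a constant multiplies $\cN$ by at most a constant. For $\alpha\ge0$ define
\begin{align}
h(\alpha)=\lim_{t\to\infty}\frac1t\,\limsup_{\delta\to0}\,\sup_{a\in X}\,
\log\cN\big(S^t(X\cap\mathcal B(a,\delta)),\,\delta e^{-\alpha t}\big).\label{h}
\end{align}
The limit exists by subadditivity, and $h(0)$ is the restoration entropy \cite{MP}.

Let $\Phi(t,x)$ be the fundamental matrix of the variational equation. Let $\lambda_i(\mu)$ be its Lyapunov exponents for an ergodic invariant probability measure $\mu$ on $X$. Let $\cJ(\Phi)$ be the product of those singular values of $\Phi$ that exceed one. Then (see Remark~A1)
\begin{align}
h(\alpha)\le\lim_{t\to\infty}\frac1t\max_{x\in X}\log\cJ\big(e^{\alpha t}\Phi(t,x)\big)
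=\frac1{\ln2}\max_\mu\sum_{i=1}^n\big(\lambda_i(\mu)+\alpha\big)^+,\label{lyap}
\end{align}
with equality if $X$ is the closure of its interior.

\section{Decoding and control procedures}\label{Sec:proc}

\subsection{Setting the threshold}

After the $(k-1)$th sample the decoder supplies a threshold $\theta_k$ and an estimate $\hat x(t_k)$. The controller then brings the slave to
\begin{align}
z(t_k)=\hat x(t_k)+C\trn\big(\theta_k-C\hat x(t_k)\big),\label{target}
\end{align}
so that $y_2(t_k)=\theta_k$. To do so it takes $z^0(t)=S^{t-t_{k-1}}z(t_{k-1})$ and $u=\ph(Cz^0)-\ph(Cz)+u'$. The difference $d=z-z^0$ obeys $\dot d=Ad+Bu'$, and $u'$ is the minimum-energy input that produces \eqref{target}. The sampling intervals have lengths between $T_s/2$ and $3T_s/2$. Hence $|d(t)|\le\const\,|d(t_k)|$, and
\begin{align}
|e(t)|\le\const\,\big(|e(t_{k-1})|+|e(t_k)|+\Delta\big),\quad t_{k-1}\le t\le t_k.\label{between}
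\end{align}

{\it Clipping at width $\rho$} means that in \eqref{target} the threshold is replaced by the nearest point of $[C\hat x(t_k)-\rho,\,C\hat x(t_k)+\rho]$. The decoder still works with the unclipped value. If $|\tilde y_k-C\hat x(t_k)|<\rho$, clipping does not change the transmitted bit.

\subsection{Weighted search}

Put $T=NT_s$. {\it Block} $j\ge0$ consists of the $N$ samples in $(jT,(j+1)T]$. Write $x^j=x(jT)$. Lemma~1 (Appendix~\ref{App:1}) gives an integer $m$, {\it independent of $N$}, with the following property. For almost every $N$-periodic schedule there is $K\ge1$ such that
\begin{align}
|x-x'|\le K\max_{k\in I}|CS^{t_k}x-CS^{t_k}x'|\label{obs}
\end{align}
for all $x,x'\in X$ and all $m$-element sets $I\subset\{1,\dots,N\}$.

The decoder uses a number $p'\in(0,1/2)$ and a nonincreasing sequence of positive radii $r_j\ge2e^{LT}\Delta$ with bounded ratios $r_j/r_{j+1}$. At the start of block $j$ it holds finitely many {\it candidates} $\xi\in X$ for $x^j$. They have positive weights of total at most one. Candidate $\xi$ predicts the output $CS^{t_k-jT}\xi$. A {\it search block} has three steps.
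\begin{enumerate}
\item At each sample, $\theta_k$ is a weighted median of the predictions: at most half of the weight lies strictly on either side. If a bit is delivered, the weights of the candidates strictly on the indicated side are multiplied by $2(1-p')$, and all other weights by $2p'$. The total weight does not increase.
\item At the end of the block each candidate $\xi$ is replaced by its {\it successors}. These are the centers of a minimal cover of $S^T(X\cap\mathcal B(\xi,r_j))$ by balls of radius $r_{j+1}/2$. They share half of its weight equally.
\item For each set $I$ of $m$ samples of the block, put
\begin{align*}
X_I=\{x\in X:\ |CS^{t_k-jT}x-\theta_k|\le e^{LT}r_j\ \text{ for all }k\in I\}.
\end{align*}
Take a minimal cover of the union of the sets $S^TX_I$ by balls of radius $r_{j+1}/2$. Its centers are added as candidates and share the weight $1/2$ equally.
\end{enumerate}
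By \eqref{obs}, each $X_I$ has diameter at most $2Ke^{LT}r_j$. So there is a constant $Q\ge0$, independent of $j$ and of the received symbols, such that every candidate added in step~3 has weight at least $2^{-Q}$.

In a {\it test block} the thresholds are chosen as described below, and only step~2 is applied to the weights.

Among the candidates within $r_j$ of $x^j$ take one of largest weight. Denote its weight by $2^{-D_j}$ and the number of its successors by $2^{E_j-1}$. If such a candidate exists for $j=0$, it exists for all $j$, because $|x^{j+1}-S^Tx^j|\le e^{LT}\Delta\le r_{j+1}/2$. Note that $D_j\ge0$. The numbers $D_j$, $E_j$ are used only in the analysis.

\subsection{Selecting the estimate}

Put
\begin{align*}
g_0=\log\big(2(1-p')\big),\quad g_1=\log\frac{1-p'}{p'},\quad c'=(1-q)(g_0-pg_1).
\end{align*}
If $p>0$ we take $p'=p$, and then $c'=c$. If $p=0$, then $c'\to c$ as $p'\to0$. Given $\gamma>0$, set $\kappa=\gamma/g_1$, $M=\lceil2/\kappa\rceil$ and $W=\lceil2M^2/\gamma\rceil$. Let $N$ be so large that
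\begin{align}
g_1m\le\gamma N,\quad M^2m<N,\quad 4+g_1\le N,\quad 2m+3<(1-q)(1-2p)N.\label{Nbig}
\end{align}

Time is divided into {\it epochs}. An epoch of integer size $J$ consists of $WJ$ search blocks followed by $M^2$ tests of $J$ blocks each. It has $V=NWJ$ search samples and duration $\Theta=(W+M^2)JT$. Let $s$ be its starting time and $r$ its first radius. Put
\begin{align*}
P=4Ke^{L\Theta},\qquad y^k(\xi)=CS^{t_k-s}\xi .
\end{align*}
After the search blocks the decoder forms the set
\begin{align*}
Y=\{\xi\in X:\ |y^k(\xi)-\theta_k|\le Pr\ \text{ for at least $\kappa V$ search samples}\}.
\end{align*}
It chooses a maximal subset of $Y$ with pairwise distances greater than $2P^2r$, called the {\it list}.

Each pair of listed points at distance greater than $2P^4r$ is given one test. In that test $\theta_k$ is the midpoint of their two predictions $y^k$. Each delivered bit is a vote for the point on the indicated side, and a point wins if it gets more votes than the other. The decoder selects a listed point $\hat\xi$ that has won all its tests. Throughout the {\it next} epoch it uses the estimate $\hat x(t)=S^{t-s}\hat\xi$.

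If the list has $M$ or more points, or no point qualifies, $\hat\xi\in X$ is arbitrary. In unused tests $\theta_k=C\hat x(t_k)$; the last test is never needed for a pair. In the first epoch $\hat x(t)=S^tz(0)$.

\section{Evaluation of the minimal transmission rate}\label{Sec:main}

Call an epoch of size $J\ge Q$ {\it regular} if the following three conditions hold in it.
\begin{enumerate}
\item[(i)] The sum of $E_j$ over any $l$ consecutive blocks is at most $(c'-3\gamma)Nl+J$.
\item[(ii)] Any $l$ consecutive samples contain at most $ql+J$ drops and at most $(1-q)pl+J$ inversions.
\item[(iii)] Clipping changes no transmitted bit.
\end{enumerate}
Let $D$ and $D'$ be the values of $D_j$ at the start and at the end of a regular epoch. Lemma~2 (Appendix~\ref{App:2}) states that
\begin{align}
&D'\le\max\{D-\gamma V,\ \gamma V\},\label{debt}\\
&D\le\gamma V\ \Longrightarrow\ |\hat\xi-x(s)|\le3P^4r.\label{acc}
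\end{align}

{\it Theorem 1.} Let A1, A2 hold, let $\alpha\ge0$, and consider the worst-case channel.

(a) Suppose $cR>h(\alpha)$. For every sufficiently large $N$, almost every $N$-periodic schedule and every $b$, there are $G,\Delta_0>0$ with the following property. For any $z(0)$, any $\delta>0$ and any $\Delta\in[0,\Delta_0]$ there is a controller for the sign coder \eqref{coder} such that
\begin{align}
|e(t)|\le G\big(\delta e^{-\alpha t}+\Delta\big),\quad t\ge0.\label{goal}
\end{align}
This holds for all master trajectories in $X$ with $|e(0)|\le\delta$, all noises bounded by $\Delta$ and all admissible channel faults.

(b) Suppose $cR<h(\alpha)$, and let $b$ be sufficiently large (any $b$ if $p=q=0$). Then there is no $G$ for which \eqref{goal}, with $\Delta=0$, can be achieved for all $z(0)\in X$ and all small $\delta$. This is so for every schedule, even with arbitrary coders.

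Part (a) is global on $X$, since $\delta$ need not be small.

{\it Proof.} (a) Choose $p'$ and $\gamma$ with $(c'-4\gamma)R>h(\alpha)$. Let $N$ be large and satisfy \eqref{Nbig}. By \eqref{h} there is $r_*>0$, depending on $N$, such that
\begin{align*}
1+\log\cN\big(S^T(X\cap\mathcal B(a,r)),\,re^{-\alpha T}/2\big)\le(c'-3\gamma)N
\quad\text{for all }a\in X,\ r\le r_*.
\end{align*}
Fix a schedule satisfying \eqref{obs}. Put $\Delta_0=r_*e^{-LT}/2$ and
\begin{align*}
r_j=\max\big\{\min(\delta,r_*)\,e^{-\alpha jT},\ 2e^{LT}\Delta\big\}.
\end{align*}
Then $e^{-\alpha T}r_j\le r_{j+1}\le r_j\le r_*$, so $E_j\le(c'-3\gamma)N$ for all $j$. The constant $Q$ does not depend on $z(0)$, $\delta$ or $\Delta$.

The initial candidates are the centers of a minimal $r_0$-cover of $X\cap\mathcal B(z(0),\delta)$, with equal weights summing to one. Their number is bounded independently of $z(0)$, $\delta$ and $\Delta$. Enlarge $Q$ so that $D_0\le Q$. Give all epochs the same size $J\ge\max\{Q,b,1\}$. Conditions (i) and (ii) then hold in every epoch, and $D_0\le J\le\gamma V$.

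In the epoch starting at time $s$, clip at width $\rho_s=G_1(\delta e^{-\alpha s}+\Delta)$. We claim that, for large $G_1$, every epoch starts with $D\le\gamma V$ and satisfies
\begin{align}
|x(t)-\hat x(t)|+\Delta<\rho_s\quad\text{throughout the epoch}.\label{ind}
\end{align}
For the first epoch this follows from Gronwall's inequality. If the claim holds for one epoch, then \eqref{ind} gives (iii), so that epoch is regular. By \eqref{debt} the next epoch starts with $D\le\gamma V$. By \eqref{acc}, throughout the next epoch
\begin{align*}
|x(t)-\hat x(t)|\le e^{2L\Theta}(3P^4r+\Delta),\qquad r\le\delta e^{-\alpha s}+2e^{LT}\Delta.
\end{align*}
Since $P$ and $\Theta$ do not depend on $G_1$, this implies \eqref{ind} for the next epoch once $G_1$ is large. The claim follows by induction.

Now \eqref{target} and \eqref{ind} give $|e(t_k)|\le2\rho_s$, and \eqref{between} gives \eqref{goal}.

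(b) This is a sphere-packing argument. Choose $\gamma$ with $(c+\gamma)R<h(\alpha)$. Divide the samples into groups of $l$, and put $l'=l-\lfloor ql\rfloor$. Consider the fault patterns that, in each group, drop the first $\lfloor ql\rfloor$ bits and invert exactly $\lfloor(1-q)pl\rfloor$ of the others. They are admissible for $b\ge2l$, and for every $b$ if $p=q=0$. By Stirling's formula we can fix $l$ so that
\begin{align*}
2^{l'}\Big/\binom{l'}{\lfloor(1-q)pl\rfloor}\le2^{l(c+\gamma)}.
\end{align*}

Suppose \eqref{goal} holds with $z(0)=a$, and let $t=ilT_s$ for an integer $i$. There are at most $2^{il'}$ received words, and each determines $z(t)$. For a fixed $x(0)$ different patterns give different words: at the first place where two patterns differ, the same bit was sent. Two master states that are more than $2G\delta e^{-\alpha t}$ apart at time $t$ cannot produce the same word.

Hence $S^t(X\cap\mathcal B(a,\delta))$ contains at most $2^{il(c+\gamma)}$ points with this separation. The covering number in \eqref{h} is therefore at most $\const\cdot2^{tR(c+\gamma)}$, where the constant depends only on $G$ and $n$. This gives $h(\alpha)\le R(c+\gamma)$, a contradiction. \hfill$\square$

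\medskip
The number $h(\alpha)$ is set by the most unstable motion in $X$. For typical motions a lower rate may suffice. Let $\mu$ be an ergodic invariant probability measure of the flow on $X$. Let $h_\mu$ be its Kolmogorov--Sinai entropy in bits per unit time, and put $\Lambda(\mu)=\sum_i\lambda_i(\mu)^+/\ln2$. A point is {\it $\mu$-generic} if the time averages of all continuous functions along its trajectory converge to their $\mu$-integrals.

{\it Theorem 2.} Let A1, A2 hold, let $\Delta=0$, fix $z(0)$, and consider the random channel.

(a) Suppose $cR>\Lambda(\mu)$. For every sufficiently large $N$ and almost every $N$-periodic schedule there is a controller for the sign coder, using private coin tosses, with the following property. For every $\mu$-generic $x(0)\in X$, the error $e(t)$ tends to zero exponentially with probability one.

(b) Suppose $cR<h_\mu$, and let $x(0)$ have distribution $\mu$, independently of the channel. Then for an arbitrary measurable coder and any controller, the probability that $e(t)\to0$ is zero.

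If $\ph\in C^2$ and $\mu$ is an SRB measure, Pesin's formula $h_\mu=\Lambda(\mu)$ holds \cite{LS82}. In that case the sign coder attains the exact threshold $cR=h_\mu$.

{\it Proof.} (a) Choose $p'$ and $\gamma$ with $(c'-4\gamma)R>\Lambda(\mu)$. By the multiplicative ergodic theorem, for some $l>0$ the continuous function $\psi(x)=l^{-1}\log\cJ(\Phi(l,x))$ satisfies $\int\psi\,d\mu<(c'-4\gamma)R$.

The function $\cJ$ is submultiplicative. Split $[0,T]$ at the points $a,a+l,a+2l,\dots$ and average over $a\in[0,l]$. This gives
\begin{align*}
\log\cJ(\Phi(T,x))\le\int_0^T\psi(S^tx)\,dt+\const,
\end{align*}
with a constant independent of $T$ and $x$.

Take $r_j=2^{-j}r_0$, and start from a minimal $r_0$-cover of $X$ with equal weights. By Remark~A1, if $r_0$ is small enough for the given $T$, then $S^T(X\cap\mathcal B(x^j,2r_j))$ lies within $r_j$ of the ellipsoid $x^{j+1}+\Phi(T,x^j)\mathcal B(0,2r_j)$. Consequently
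\begin{align}
E_j\le\int_{jT}^{(j+1)T}\psi(x(t))\,dt+\const,\label{Ej}
\end{align}
again with a constant independent of $T$. Let $N$ satisfy \eqref{Nbig} and be so large that this constant is at most $\gamma N$.

Give epoch $i$ the size $J_i=\lceil(1+\beta)^i\rceil$, where $\beta>0$ is chosen below. If $\Theta$ is its duration and $s$ its starting time, then $\Theta/s\to\beta$. Up to time $t$, the integral of $\psi(x(\cdot))$ differs from $t\int\psi\,d\mu$ by $o(t)$. Almost surely, the numbers of drops and inversions also differ from their means by $o(t)$. In epoch $i$ these deviations are $o(J_i)$. Thus (i) and (ii) almost surely hold in all late epochs.

Early estimates may be wrong, so the decoder checks $\hat\xi$ before it clips. It uses the last test of the epoch, without clipping. At each sample it tosses a fair coin $\chi_k=\pm1$ and sets $\theta_k=y^k(\hat\xi)+\chi_kP^5r$. An {\it alarm} occurs if the received symbol equals $\chi_k$. The estimate is {\it accepted} if the fraction of alarms is below $(1-q)(1+2p)/4$.

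Given the past, the alarms are independent. Two cases matter.
\begin{itemize}
\item[--] Let $|\hat\xi-x(s)|\le3P^4r$. Then $|\tilde y_k-y^k(\hat\xi)|<P^5r$ at every sample, and each alarm has probability $(1-q)p$.
\item[--] Let $|\hat\xi-x(s)|>P^6r$. By \eqref{sep}, $|\tilde y_k-y^k(\hat\xi)|>P^5r$ at all but at most $m$ samples of each block. At such samples the bit does not depend on the coin, so an alarm has probability $(1-q)/2$.
\end{itemize}
By \eqref{Nbig}, $p<(1+2p)/4<(1-m/N)/2$. Apply Hoeffding's inequality and the Borel--Cantelli lemma. Almost surely, in all late epochs, the estimate is accepted in the first case and rejected in the second.

After an acceptance the next epoch, of duration $\Theta'$, is clipped at width $\rho=2e^{L(\Theta+\Theta')}P^6r$. After a rejection, and in the first epoch, there is no clipping. A late accepted estimate has $|\hat\xi-x(s)|\le P^6r$, so clipping changes no bit. Hence all late epochs are regular.

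The numbers $D_j$ are always finite, and $V$ does not decrease from epoch to epoch. By \eqref{debt}, all late epochs therefore start with $D\le\gamma V$. By \eqref{acc} their estimates fall under the first case and are accepted. In the epoch that follows,
\begin{align*}
|e(t_k)|\le2\rho\le\const\cdot e^{L(7\Theta+\Theta')}\,2^{-s/T}.
\end{align*}
For small $\beta$ this decays exponentially in $s$, and \eqref{between} completes the proof of (a).

(b) Condition on any coin tosses, and choose $\gamma$ with $(c+\gamma)R<h_\mu-\gamma$. Take $t_*>0$ such that $\mu$ is ergodic for $S^{t_*}$. The Brin--Katok theorem \cite{BK83} gives $\eps>0$ such that, for each positive multiple $t'$ of $t_*$ and $\mu$-almost every $x$,
\begin{align}
\mu\{x':\ |S^ax'-S^ax|\le\eps\ \text{ for all }a\in[t',t]\}\le2^{-t(h_\mu-\gamma)}\label{bk}
\end{align}
for all large $t$. One $\eps$ serves almost all $x$, because the lower local entropy at a fixed scale is monotone along orbits and hence constant almost everywhere.

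Let $t=kT_s$. Let $\pi_k$ be the law of $k$ independent symbols, each a drop with probability $q$ and a fair bit otherwise. For a fixed $x(0)$, the probability of a received word equals that of the fault pattern producing it. Its ratio to $\pi_k$ is a product of factors $2(1-p)$ for correct bits and $2p$ for inverted ones. By the law of large numbers, almost surely this ratio is at most $2^{k(c+\gamma)}$ for all large $k$.

Consider the event that this bound holds at $k$, that $x(0)$ satisfies \eqref{bk} at $t$, and that $|e|\le\eps/2$ on $[t',t]$. A received word determines $z$ on $[0,t]$. So, for each word, the initial states compatible with the event have measure at most $2^{-t(h_\mu-\gamma)}$. Summing over words bounds the probability of the event by $2^{k(c+\gamma)-t(h_\mu-\gamma)}$, which tends to zero. Up to a null set, $e(t)\to0$ implies that for some $t'$ the event occurs for all large $k$. This proves (b). \hfill$\square$

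\medskip
{\it Remark 1.} The schedule enters only through \eqref{obs} and \eqref{Nbig}. Uniform sampling is covered whenever it satisfies them, but it cannot be allowed in all cases. Suppose $\ph$ is affine near the output of an equilibrium interior to $X$, and the linearization has eigenvalues $a\pm i\pi/T_s$ with $a>0$. Some solutions starting arbitrarily close to the equilibrium have the equilibrium output at every instant $kT_s$, until they leave a fixed neighborhood. They produce the same bits as the equilibrium. So \eqref{goal} fails for small $\delta$, whatever the margin in $cR>h(\alpha)$.

{\it Remark 2.} The Lurie structure is used only in Appendix~\ref{App:1} and in steering the slave. Suppose that the decoder can set the comparator threshold directly, as in delta modulation, and that the error is $x-\hat x$. Then both theorems hold for every smooth system with a scalar output $y$ for which some map $\Psi=(y,\dot y,\dots,y^{(d-1)})$ is an injective immersion on $X$. Indeed, cut off the vector field and the output far from $X$. The function
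\begin{align*}
\zeta(t)=\big(\Psi(S^tx')-\Psi(S^tx)\big)/|x'-x|
\end{align*}
satisfies \eqref{chain}, and it depends in a Lipschitz way on $x$, $x'$ and $(x'-x)/|x'-x|$. Steps~1 and~3 of Appendix~\ref{App:1} then give \eqref{obs}.

\section{Example. The Chua system}\label{Sec:ex}

Take the system simulated in \cite{FAE07}:
\begin{align*}
A=\begin{bmatrix}-10&10&0\\1&-1&1\\0&-15.6&0\end{bmatrix},\quad
B=\begin{bmatrix}10\\0\\0\end{bmatrix},\quad C=[1,0,0],\quad
\ph(y)=0.33y+0.945\big(|y+1|-|y-1|\big).
\end{align*}
The equilibria have outputs $0$ and about $\pm2.82$, so A1 holds. The transfer function has no cancellation, so A2 holds.

{\it Linearization.} For $|y|<1$ the Jacobian is $A_1=A+2.22BC$, with characteristic polynomial
\begin{align*}
a_1(\lambda)=\lambda^3-11.2\lambda^2-6.6\lambda-190.32.
\end{align*}
Its roots are $\lambda_0\approx12.863$ and approximately $-0.832\pm3.756i$. For $|y|>1$ the Jacobian is $A_2=A_1-18.9\,C\trn C$.

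The function $C(\lambda{\rm I}-A_1)^{-1}C\trn=(\lambda^2+\lambda+15.6)/a_1(\lambda)$ has a positive residue, less than $0.963$, at $\lambda_0$. Its residues at the complex roots have modulus less than $0.027$. Pass to real Jordan coordinates of $A_1$, in which $C\trn C$ becomes a matrix $fg\trn$ with $g\trn f=1$. Scale the two invariant subspaces so that $f$ and $g$ have equal unstable components, and stable components of equal length. Then $f-g$ lies in the stable plane, and
\begin{align*}
|f|^2=|g|^2<1.017,\qquad |f-g|^2<0.034.
\end{align*}
The symmetric part of $-fg\trn$ is at most $(f-g)(f-g)\trn/4$. So in these coordinates the symmetric parts of both $A_1$ and $A_2$ are at most $\diag(\lambda_0,-0.6,-0.6)$.

{\it Threshold.} For $0\le\alpha\le0.6$ it follows that $\cJ(e^{\alpha t}\Phi(t,x))\le\const\cdot e^{(\lambda_0+\alpha)t}$. By \eqref{lyap}, for every compact forward invariant $X$,
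\begin{align*}
h(\alpha)\le(\lambda_0+\alpha)/\ln2 .
\end{align*}
Equality holds if $X$ contains a segment of the unstable eigenline issuing from the origin, because short segments of that line are stretched by $e^{\lambda_0t}$.

For such $X$ and an ideal channel the threshold is about $18.56$~bit/s at $\alpha=0$. It is about $18.99$~bit/s at the value $\alpha=0.3$ used in \cite{FAE07}. The simulation in \cite{FAE07}, with a much simpler controller, needed about $23$~bit/s. By Theorem~1, that rate guarantees the same decay for all trajectories in $X$ even if $2\%$ of the bits are inverted, since the threshold is then about $22.1$~bit/s.

\section{Conclusion}

For Lurie systems satisfying A1 and A2, with known slave state and generic sampling, the sign of the output error is an optimal code. It attains the restoration entropy bound under worst-case drops and inversions, for every prescribed decay exponent. For SRB measures of smooth systems it attains the Kolmogorov--Sinai bound under random faults. Both the compression and the error correction are carried out by the controller.

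The price is complexity. The decoder is not computationally efficient, and the proof gives no useful bound on $G$ near the threshold. Transmission delays are not treated. For a controller that knows neither state, as in \cite{FAE07}, the lower bounds above remain valid, but we do not claim that the sign coder attains them.

\appendix

\section{Lemma 1}\label{App:1}

{\it Lemma 1.} Let A1, A2 hold. There is an integer $m$, depending only on $n$, such that for every $N\ge m$ and almost every $N$-periodic schedule, \eqref{obs} holds with some $K\ge1$.

{\it Proof.} The constants below may depend on $T=NT_s$, but the exponents do not.

{\it Step 1. Time spent near zero.} Let $H\ge1$, and let $\zeta:[0,T]\to\mR^d$ be absolutely continuous with
\begin{align}
|\dot\zeta|\le H,\qquad|\zeta|\ge1/H,\qquad
|\dot\zeta_i-\zeta_{i+1}|\le H\max_{j\le i}|\zeta_j|\quad(i<d).\label{chain}
\end{align}
We show that, for small $\eta>0$,
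\begin{align}
{\rm mes}\{t:\ |\zeta_1(t)|\le\eta\}\le\const\cdot\eta^{3^{1-d}},\label{small}
\end{align}
with a constant depending only on $H$, $T$ and $d$.

Put $\eta_i=\eta^{3^{1-i}}$, so that $\eta_i=\eta_{i+1}^3$. Suppose $|\zeta_1(t)|\le\eta$. Since $|\zeta(t)|\ge1/H$, there is a least $i<d$ with $|\zeta_{i+1}(t)|>\eta_{i+1}$. Say that $t$ has type $i$.

Divide $[0,T]$ into $O(1/\eta_{i+1})$ intervals of length at most $\eta_{i+1}/(8H^2)$. Consider one that contains a point of type $i$. On it $\zeta_{i+1}$ keeps its sign, $|\zeta_{i+1}|\ge7\eta_{i+1}/8$, and
\begin{align*}
H\max_{j\le i}|\zeta_j|\le H\eta_i+\eta_{i+1}/8\le\eta_{i+1}/4 .
\end{align*}
Thus $\zeta_i$ is monotone there, with speed at least $\eta_{i+1}/2$. The points of type $i$ in the interval have measure at most $4\eta_i/\eta_{i+1}$. Their total measure is $O(\eta_i/\eta_{i+1}^2)=O(\eta_{i+1})$, which proves \eqref{small}.

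{\it Step 2. Differences of trajectories.} Put $\sigma=3^{-n}$. Let $x(t)$ be an undisturbed trajectory in $X$ and $y^*$ a break point. Set $\zeta_1=x_1-y^*$ and $\zeta_{i+1}=x_{i+1}+\phi_i(y^*)$ for $1\le i\le n$. The constant $\zeta_{n+1}=\phi_n(y^*)$ is nonzero, since otherwise \eqref{canon} would have an equilibrium with output $y^*$. So \eqref{chain} holds with $d=n+1$, uniformly on $X$. Hence the output spends time $O(\eta^\sigma)$ within $\eta$ of the break points.

For $x,x'\in X$ with outputs $y(t)$, $y'(t)$ define
\begin{align*}
k_{x,x'}(t)=\int_0^1\ph'\big(y(t)+a(y'(t)-y(t))\big)\,da,
\end{align*}
where $\ph'$ is the right derivative. Let $\Phi_{x,x'}(t)$ be the fundamental matrix of $A+k_{x,x'}(t)BC$. Then
\begin{align}
S^tx'-S^tx=\Phi_{x,x'}(t)(x'-x).\label{secant}
\end{align}

Move $(x,x')$ by at most $\eta$ within $X\times X$. The integrand changes by $O(\eta)$, unless its argument is within $O(\eta)$ of a break point. If $y(t)$ is at least $\sqrt\eta$ away from the break points, this exception requires $|y'(t)-y(t)|\ge\sqrt\eta/2$. It then occurs on a set of $a$ of measure $O(\sqrt\eta)$. The remaining $t$ have measure $O(\eta^{\sigma/2})$. So $k_{x,x'}$ changes by $O(\eta^{\sigma/2})$ in $L^1[0,T]$. By Gronwall's inequality, $\Phi_{x,x'}$ changes by $O(\eta^{\sigma/2})$ uniformly on $[0,T]$.

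{\it Step 3. Counting.} Let $\Omega\subset\mR^{3n}$ be the compact set of triples $\omega=(x,x',v)$ with $x,x'\in X$ and $|v|=1$. Put $f_\omega(t)=C\Phi_{x,x'}(t)v$. By \eqref{canon}, the function $\zeta=\Phi_{x,x'}v$ satisfies \eqref{chain} with $d=n$, uniformly in $\omega$.

Let $\tau_1,\dots,\tau_N$ be independent and uniform, and fix an $m$-element set $I$. Take an $\eta$-net of $\Omega$ with $O(\eta^{-3n})$ points. If some $f_\omega$ vanishes at all $t_k$, $k\in I$, then for a point of the net all these values are $O(\eta^{\sigma/2})$. By \eqref{small} and independence, this has probability
\begin{align*}
O\big(\eta^{-3n+m\sigma^2/2}\big).
\end{align*}
Fix $m>6n/\sigma^2$ and let $\eta\to0$. Almost surely, for each of the finitely many sets $I$, the continuous function $\omega\mapsto\max_{k\in I}|f_\omega(t_k)|$ is positive on $\Omega$. It is therefore bounded below by some $1/K$. Together with \eqref{secant} this gives \eqref{obs}. \hfill$\square$

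\medskip
{\it Remark A1.} By Step~2, $\Phi(t,x)=\Phi_{x,x}(t)$ is continuous in $x$. Also, for fixed $t$,
\begin{align*}
S^tx'-S^tx=\Phi(t,x)(x'-x)+o(|x'-x|)
\end{align*}
uniformly on $X$, even when $\ph$ has break points. For small $\delta$, the covering number in \eqref{h} is therefore at most $\const\cdot\cJ(e^{\alpha t}\Phi(t,a))$. At interior points of $X$ the reverse bound also holds. Both constants depend only on $n$.

The last equality in \eqref{lyap} is an instance of a general fact: the maximal growth rate of a continuous subadditive cocycle over a compact space is attained by an ergodic measure \cite{Morris13}. For smooth systems and $\alpha=0$, formula \eqref{lyap} is known from \cite{MP,Kawan18}.

\section{Lemma 2}\label{App:2}

{\it Lemma 2.} Let \eqref{obs} and \eqref{Nbig} hold. Then every regular epoch satisfies \eqref{debt} and \eqref{acc}.

{\it Proof. Step 1. One block.} Call a sample of search block $j$ a {\it hit} if
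\begin{align*}
|CS^{t_k-jT}x^j-\theta_k|\le e^{LT}r_j .
\end{align*}
Let $\nu_j$ be the number of hits. The measured value $\tilde y_k$ is within $r_j$ of $CS^{t_k-jT}x^j$. The prediction of the candidate defining $D_j$ is within $e^{LT}r_j$ of the same number. So, at a sample that is not a hit, both lie strictly on the same side of $\theta_k$.

A delivered bit changes the logarithm of this candidate's weight by $g_0$ or by $g_0-g_1$. The second value can occur only at an inversion or a hit. Let $\Gamma_j$ be $g_0$ times the number of delivered bits in the block, minus $g_1$ times the number of inversions. Steps~1 and~2 of the search give
\begin{align}
D_{j+1}\le D_j+E_j-\Gamma_j+g_1\nu_j.\label{rec}
\end{align}
If $\nu_j\ge m$, then $x^j$ belongs to some $X_I$, and step~3 gives
\begin{align}
D_{j+1}\le Q.\label{reset}
\end{align}
In a test block, $D_{j+1}\le D_j+E_j$.

{\it Step 2. Proof of \eqref{debt}.} By (i), (ii) and $0<g_0<1$, the sum over any $l$ consecutive search blocks satisfies
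\begin{align}
\sum(E_j-\Gamma_j)\le-3\gamma Nl+(2+g_1)J.\label{drift}
\end{align}
In a block with $\nu_j<m$ we have $g_1\nu_j\le\gamma N$. Apply \eqref{reset} to the last search block with $\nu_j\ge m$, and \eqref{rec} to the blocks after it. If there is no such block, apply \eqref{rec} to all search blocks. In either case, at the end of the search
\begin{align*}
D_j\le\max\{D-2\gamma V,\ Q\}+(2+g_1)J.
\end{align*}
By (i) and the choice of $W$, the tests add at most $NM^2J+J\le\gamma V/2+J$. Moreover,
\begin{align}
Q+(3+g_1)J\le(4+g_1)J\le NJ\le\gamma V/2.\label{slack}
\end{align}
These three bounds give \eqref{debt}.

{\it Step 3. The list is short and contains a good point.} Suppose $D\le\gamma V$. Sum \eqref{rec} over the search blocks, and use $D_j\ge0$, \eqref{drift} and \eqref{slack}. This gives
\begin{align*}
g_1\sum\nu_j\ge3\gamma V-D-(2+g_1)J\ge\gamma V.
\end{align*}
So there are at least $\kappa V$ hits.

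Put $\bar x=x(s)$. Since $\Delta\le r/2$, Gronwall's inequality gives $|\tilde y_k-y^k(\bar x)|\le e^{L\Theta}r$ throughout the epoch. At a hit, $|\tilde y_k-\theta_k|\le2e^{LT}r$, and hence $|y^k(\bar x)-\theta_k|\le Pr$. Thus $\bar x\in Y$. By maximality, the list contains a point $\xi^*$ with $|\xi^*-\bar x|\le2P^2r$.

For $\xi,\xi'\in X$ and $0\le a\le\Theta$ we have $|S^a\xi-S^a\xi'|\ge e^{-L\Theta}|\xi-\xi'|$. Applying \eqref{obs} at the start of each block, we obtain
\begin{align}
|y^k(\xi)-y^k(\xi')|\ge|\xi-\xi'|/P\quad\text{for all but at most $m$ samples of each block}.\label{sep}
\end{align}
This inequality holds in every epoch, regular or not.

To each listed point assign the set of search samples with $|y^k(\xi)-\theta_k|\le Pr$. Each set has at least $\kappa V$ elements. By \eqref{sep}, two of them share at most $mV/N$ elements. The union of $M$ such sets would have at least
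\begin{align*}
M\kappa V-\binom M2\frac{mV}N>2V-\frac V2>V
\end{align*}
elements, which is impossible. So the list has fewer than $M$ points, and all its tests fit into the epoch.

{\it Step 4. The tests.} At every sample of the epoch,
\begin{align*}
|\tilde y_k-y^k(\xi^*)|\le e^{L\Theta}(1+2P^2)r\le P^3r.
\end{align*}
Consider a test between $\xi^*$ and a point more than $2P^4r$ away. By \eqref{sep}, their predictions differ by more than $2P^3r$ at all but at most $mJ$ of the $NJ$ samples. At those samples the transmitted bit favors $\xi^*$. By (ii) and \eqref{Nbig}, the lead of $\xi^*$ in votes is at least
\begin{align*}
\big[(1-q)NJ-J\big]-2\big[(1-q)pNJ+J\big]-2mJ=J\big[(1-q)(1-2p)N-2m-3\big]>0.
\end{align*}
So $\xi^*$ wins all its tests, and every listed point farther than $2P^4r$ from it loses one. Therefore $|\hat\xi-\bar x|\le2P^4r+2P^2r\le3P^4r$, which is \eqref{acc}. \hfill$\square$

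\begin{thebibliography}{99}
\bibitem{FAE07} A. L. Fradkov, B. Andrievsky, and R. J. Evans, Controlled synchronization of one class of nonlinear systems under information constraints, arXiv:0712.0636 (2007).
\bibitem{FAE06} A. L. Fradkov, B. Andrievsky, and R. J. Evans, Phys. Rev. E {\bf 73}, 066209 (2006).
\bibitem{NFZE07} G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, Proc. IEEE {\bf 95}, 108 (2007).
\bibitem{SKH97} T. Stojanovski, L. Kocarev, and R. Harris, IEEE Trans. Circuits Syst. I {\bf 44}, 1014 (1997).
\bibitem{Savkin06} A. V. Savkin, Automatica {\bf 42}, 51 (2006).
\bibitem{LM18} D. Liberzon and S. Mitra, IEEE Trans. Autom. Control {\bf 63}, 3330 (2018).
\bibitem{KY18} C. Kawan and S. Y\"uksel, On optimal coding of non-linear dynamical systems, arXiv:1711.06600.
\bibitem{MP} A. Matveev and A. Pogromsky, Automatica {\bf 70}, 217 (2016); {\bf 103}, 189 (2019).
\bibitem{Kawan18} C. Kawan, On the relation between topological entropy and restoration entropy, arXiv:1811.11607.
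\bibitem{KMP21} C. Kawan, A. Matveev, and A. Pogromsky, Automatica {\bf 125}, 109467 (2021).
\bibitem{SM06} A. Sahai and S. Mitter, IEEE Trans. Inf. Theory {\bf 52}, 3369 (2006).
\bibitem{SFN22} A. Saberi, F. Farokhi, and G. N. Nair, Bounded estimation over finite-state channels: relating topological entropy and zero-error capacity, IEEE Trans. Autom. Control {\bf 67} (2022).
\bibitem{RGR06} A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, IEEE Trans. Signal Process. {\bf 54}, 4782 (2006).
\bibitem{CGV24} M. Casini, A. Garulli, and A. Vicino, Automatica {\bf 159}, 111396 (2024).
\bibitem{Li26} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, How much sensing information is needed to control an unstable linear system?, arXiv:2606.31396.
\bibitem{Horstein63} M. Horstein, IEEE Trans. Inf. Theory {\bf 9}, 136 (1963).
\bibitem{Berlekamp64} E. R. Berlekamp, {\it Block Coding with Noiseless Feedback}, Ph.D. thesis, MIT (1964).
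\bibitem{BZ74} M. V. Burnashev and K. Sh. Zigangirov, Probl. Inf. Transm. {\bf 10}, 223 (1974).
\bibitem{SF11} O. Shayevitz and M. Feder, IEEE Trans. Inf. Theory {\bf 57}, 1186 (2011).
\bibitem{Aeyels81} D. Aeyels, SIAM J. Control Optim. {\bf 19}, 595 (1981).
\bibitem{SYC91} T. Sauer, J. A. Yorke, and M. Casdagli, J. Stat. Phys. {\bf 65}, 579 (1991).
\bibitem{Sontag02} E. D. Sontag, J. Nonlinear Sci. {\bf 12}, 553 (2002).
\bibitem{HW98} M. Herbster and M. K. Warmuth, Machine Learning {\bf 32}, 151 (1998).
\bibitem{LS82} F. Ledrappier and J.-M. Strelcyn, Ergodic Theory Dynam. Systems {\bf 2}, 203 (1982).
\bibitem{BK83} M. Brin and A. Katok, On local entropy, Lecture Notes in Math. {\bf 1007}, 30 (Springer, 1983).
\bibitem{Morris13} I. D. Morris, Proc. London Math. Soc. {\bf 107}, 121 (2013), Appendix A.
\end{thebibliography}

\end{document}
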